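# Lazy partial linearization: regularized optimal transport in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakotomamonjy, Flamary and Courty [1] solve Laplacian-regularized optimal transport by a generalized conditional gradient method, which pays for a complete entropic transport problem at every iteration. This report shows that the repeated cost can be avoided. We consider $n$ source and $n$ target points in $\mathbb R^d$, an entropic weight $\lambda\ge0$, and a convex, possibly nonsmooth, regularizer of the barycentric maps. A randomized first-order method finds an $\varepsilon$-optimal plan in $\tilde O\big(n^2d+n^{3/2}d/\sqrt{\varepsilon(\varepsilon+\lambda)}\big)$ operations. For $\varepsilon\ge n^{-1/2}$ this is the price of polylogarithmically many evaluations of the objective, and for fixed $d$ it is optimal up to logarithms. Applications to Laplacian, total variation, weak and martingale transport are given.

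## 1 Lazy partial linearization

Let $I=I_s\cup I_t$ consist of at most $n$ source points and at most $n$ target points, with $n\ge2$. Point $i$ has a feature vector $\xi_i\in\mathbb R^d$ with $|\xi_i|\le1$ and a mass $\pi_i\ge0$. The masses sum to one on each side. An *entry* is a pair $e=(i,j)\in I_s\times I_t$, and $\mathcal P$ is the polytope of nonnegative matrices $(\gamma_e)$ with marginals $\pi$.

Put $\omega_i=\max(\pi_i,1/n)$, so that $\sum_i\omega_i\le4$. Families indexed by $I$ carry the inner product $\sum_i\omega_i\,x_i\cdot y_i$, and therefore $|x_i|\le\sqrt n\,\|x\|$. Writing $e\setminus i$ for the other end of $e$, define
$$(M_0\gamma)_i=\frac1{\omega_i}\sum_{e\ni i}\gamma_e,\qquad (M\gamma)_i=\frac1{\omega_i}\sum_{e\ni i}\gamma_e\,\xi_{e\setminus i}.$$
For uniform masses, $M\gamma$ lists the barycentric images of all source and target points. The problem studied here is
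$$\min_{\gamma\in\mathcal P}\quad F(\gamma)=\langle C,\gamma\rangle+\lambda\,\mathrm{Ent}(\gamma)+h(BM\gamma).\tag{1}$$
Here $\langle C,\gamma\rangle=\sum_eC_e\gamma_e$, and $\mathrm{Ent}(\gamma)=\sum_e\gamma_e(\log(n^2\gamma_e)-1)$ differs from the negentropy by a constant on $\mathcal P$. We write $\gamma^\star$ for a minimizer and $F^\star$ for the minimum.

**Assumption (A).** We have $|C_e|\le1$ and $0\le\lambda\le1$. The linear map $B$ takes values in a Euclidean space $U$, and $\|B\|\le1$. The function $h$ is convex and $1$-Lipschitz, and
$$|h(Bw)-h(Bw')|\le\sum_i\omega_i|w_i-w'_i|.$$

Let $T\ge nd+\dim U$ bound the cost of applying $B$, $B^*$, $h$, and the proximal map of a positive multiple of $h$. In our applications $T=\tilde O(nd)$. Arithmetic operations, elementary functions and uniform random numbers have unit cost. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\delta))$, where $\varepsilon\le1/2$ is the accuracy and $\delta\le1/2$ the failure probability.

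For a splitting $F=f+g$, the generalized conditional gradient method [1, 2] iterates
$$s^k\in\operatorname*{argmin}_{s\in\mathcal P}\ \langle\nabla f(\gamma^k),s\rangle+g(s),\qquad\gamma^{k+1}=\gamma^k+\alpha^k(s^k-\gamma^k).\tag{2}$$
In [1], $g$ is the entropic term and $s^k$ is found by Sinkhorn's algorithm. Every iteration reads all the entries, so the running time is at least $n^2$ *times* the number of iterations. Theorem 2.7 replaces this product by a sum whose $n^2$ term depends on the accuracy only through logarithms.

The method works in stages, indexed by $\mu=1,\frac12,\frac14,\dots$ Let $\Lambda=\Lambda_0+\log(n/\varepsilon)$, where $\Lambda_0$ is a large absolute constant. A stage has parameters
$$\tau=\lambda+\mu,\quad\kappa=\frac\tau{16},\quad r=\frac1{36n\tau\Lambda^2},\quad\sigma=\min\Big(\frac\mu\Lambda,\frac r2\Big),\quad\theta=\sqrt{\sigma/r}.$$
It also has an *anchor* $\bar\gamma\in\mathcal P$, which defines
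$$Q(w,q)=\frac\kappa2\big(\|w-M\bar\gamma\|^2+\|q-BM\bar\gamma\|^2\big).$$

We attach multipliers $z=(a,p,u)$ to the marginal constraints and to the equations $w=M\gamma$ and $q=Bw$. The *block* of point $i$ is $z_i=(a_i,p_i)\in\mathbb R^{1+d}$. With $t_\pm=\max(\pm t,0)$, set
$$t_e(z)=\frac{C_e+a_i+a_j+p_i\cdot\xi_j+p_j\cdot\xi_i}\tau,\qquad\chi(t)=\log(1+t_+)-t_-,\qquad\psi(t)=\tau\exp(-t)-\mu\chi(t).$$
A stage minimizes $J(z)=\Phi(z)+\frac\sigma2\|z\|^2$, where
$$\Phi(z)=\frac1{n^2}\sum_e\psi(t_e(z))+H(z),$$
$$H(z)=\sum_i\pi_ia_i+\max_{w,q}\big\{\langle p-B^*u,w\rangle+\langle u,q\rangle-h(q)-Q(w,q)\big\}.$$
Let $(w(z),q(z))$ be the maximizer in $H$, which costs $O(T)$ operations. The matrix associated with $z$ is
$$\gamma_e(z)=\frac{\rho(t_e(z))}{n^2},\qquad\rho(t)=-\frac{\psi'(t)}\tau=\exp(-t)+\frac\mu{\tau(1+t_+)}.$$
By [3, Lemma 7], a nonnegative matrix can be moved into $\mathcal P$ in $O(n^2)$ operations, over an $\ell_1$ distance at most twice the total $\ell_1$ error of its marginals. We denote by $\hat\gamma(z)$ this rounding of $\gamma(z)$.

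> **Algorithm 1: Lazy partial linearization**
>
> 1. Initialize $\mu=1$, $z=0$ and $\bar\gamma_{ij}=\pi_i\pi_j$.
> 2. Set $x_0=\check x_0=z$ and $\varepsilon'=\theta^2\exp(-c_2\Lambda)/16$, with $c_2$ a large absolute constant. For $l=0,\dots,\lceil4c_2\Lambda/\theta\rceil-1$:
>    - set $y_l=(x_l+\theta\check x_l)/(1+\theta)$;
>    - starting from $x_l$, find an $\varepsilon'$-minimizer $x_{l+1}$ of $\Phi+\frac r2\|\cdot-(1-\theta^2)y_l\|^2$ by Proposition 2.6;
>    - set $\check x_{l+1}=x_l+(x_{l+1}-x_l)/\theta$.
> 3. Let $z$ be the last $x_l$, and replace $\bar\gamma$ by $\hat\gamma(z)$. If $\mu\le\varepsilon/\Lambda^2$, return $\bar\gamma$.
> 4. Add $\frac\mu2\max_et_e(z)_-$ to $a_i$ for all $i\in I_s$. Halve $\mu$ and go to step 2.

Without the term $\chi$, a gradient step on $J$ is the dual form [4] of iteration (2), applied to a problem whose equality constraints are replaced by a quadratic penalty. We will perform about $n$ such steps for the price of polylogarithmically many. Two facts make this possible. The logarithmic tail $\chi$ forces the trajectory to have polylogarithmic length in a suitable metric (Lemma 2.4). The entries can be importance-sampled along the trajectory at a total cost proportional to that length (Lemma 2.5).

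## 2 Convergence analysis

All constants in $O(\cdot)$ are absolute and independent of $\Lambda_0$. At every stage, $\log n$, $\log(1/\mu)$ and $\log(1/\sigma)$ are $O(\Lambda)$.

Let $A_e$ have the block $(1,\xi_{e\setminus i})/\omega_i$ at each end $i$ of $e$, and zeros elsewhere. Then
$$\|A_e\|^2\le4n,\qquad\tau t_e(z)=C_e+\langle A_e,z\rangle,\qquad\nabla\Phi=\nabla H-\sum_e\gamma_eA_e.$$
Thus $-\nabla\Phi(z)$ is the residual of the constraints at $\gamma(z),w(z),q(z)$:
$$\mathrm{res}(z)=(M_0\gamma-\pi/\omega,\ M\gamma-w,\ Bw-q).$$

**Proposition 2.1.** *The function $H$ is convex and $\nabla H$ is $48/\tau$-Lipschitz. For $t\ne0$ we have $|\rho'|\le\rho$ and $\psi''\ge\mu(\chi')^2$. Every $\gamma\in\mathcal P$ satisfies*
$$\kappa\|M\gamma-M\gamma^\star\|^2\le\tfrac14(F(\gamma)-F^\star)+\tfrac\mu2.\tag{3}$$

**Proof.** Up to a linear term, $H$ is the conjugate of a $\kappa$-strongly convex function composed with the map $(p,u)\mapsto(p-B^*u,u)$. That map has squared norm at most $3$. The scalar inequalities follow by differentiation.

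For (3), let $x=\gamma-\gamma^\star$ and let $\gamma'$ lie strictly between the two plans. By Cauchy–Schwarz on each row and each column, the second derivative of $\mathrm{Ent}$ at $\gamma'$ in direction $x$ satisfies
$$\sum_e\frac{x_e^2}{\gamma'_e}\ge\frac12\sum_{i\in I}\frac1{\omega_i}\Big(\sum_{e\ni i}|x_e|\Big)^2\ge\frac12\|Mx\|^2.$$
Entries with $\gamma'_e=0$ have $x_e=0$ and are omitted. Hence $F(\gamma)-F^\star\ge\frac\lambda4\|Mx\|^2$. Since also $\|Mx\|^2\le8$, inequality (3) follows. ∎

### 2.1 Gap certificate and intermediate results

We first show that the gradient of $J$ certifies the quality of a feasible plan. Put $\bar E=F(\bar\gamma)-F^\star$.

**Lemma 2.2.** *For every $z$,*
$$J(z)\ge-F^\star-\tfrac14\bar E+\tfrac\sigma4\|z\|^2-O(\mu\Lambda),\tag{4}$$
$$J(z)+F(\hat\gamma(z))+Q(w(z),q(z))+\frac{\|\mathrm{res}(z)\|^2}{4\sigma}\le\frac{\|\nabla J(z)\|^2}{2\sigma}+O(\mu\Lambda).\tag{5}$$

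**Proof.** Since $|t_e|\le(1+2\sqrt n\|z\|)/\mu$,
$$\mu\chi(t_e)\le O(\mu\Lambda)+\mu\log\big(1+\sqrt{\sigma/\mu}\,\|z\|\big)\le O(\mu\Lambda)+\tfrac\sigma4\|z\|^2.\tag{6}$$
Apply $\exp(-t)\ge-x(t+\log x-1)$ with $x=n^2\gamma^\star_e$, and test the maximum in $H$ at $(M\gamma^\star,BM\gamma^\star)$. The terms linear in $z$ cancel, leaving
$$\Phi(z)\ge-F^\star-\mu\,\mathrm{Ent}(\gamma^\star)-\kappa\|M\gamma^\star-M\bar\gamma\|^2-\frac\mu{n^2}\sum_e\chi(t_e).$$
Now (3), (6) and $\mathrm{Ent}(\gamma^\star)\le2\log n$ give (4).

For (5), put $b=\rho(t)-\exp(-t)\in[0,1]$. Then
$$\rho\,(t+\log\rho)=(\exp(-t)+b)\log(1+b\exp t)\le b+b(1+t_+)=b+\mu/\tau.$$
Also $-\chi(t)\le\rho(t)$. Therefore $\psi+\tau\rho\,(t+\log\rho-1)\le\mu(1+\rho)$. Summing over the entries gives
$$\Phi(z)+\langle z,\mathrm{res}\rangle+\langle C,\gamma\rangle+\tau\,\mathrm{Ent}(\gamma)+h(q)+Q(w,q)\le\mu(1+\|\gamma\|_1).\tag{7}$$

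The marginal error of $\gamma$ is at most $2\|\mathrm{res}\|$. Thus $\|\gamma\|_1\le1+2\|\mathrm{res}\|$ and $\|\hat\gamma-\gamma\|_1\le4\|\mathrm{res}\|$. By (A),
$$\langle C,\hat\gamma\rangle+h(BM\hat\gamma)\le\langle C,\gamma\rangle+h(q)+14\|\mathrm{res}\|.$$
The function $\phi(x)=x(\log(n^2x)-1)$ satisfies $\phi\ge-1/n^2$. Moreover $\phi'\le2\log n$ on $(0,1]$, and $\int_0^\infty(\log\mu-\phi')_+=\mu/n^2$. Consequently
$$\mathrm{Ent}(\gamma)\ge-1,\qquad\mathrm{Ent}(\hat\gamma)\le\mathrm{Ent}(\gamma)+O(\Lambda)\|\hat\gamma-\gamma\|_1+\mu.$$
Altogether,
$$F(\hat\gamma)\le\langle C,\gamma\rangle+\tau\,\mathrm{Ent}(\gamma)+h(q)+O(\mu+\Lambda\|\mathrm{res}\|).$$

Insert this in (7). Since $\nabla J=\sigma z-\mathrm{res}$, we have
$$\langle z,\mathrm{res}\rangle-\tfrac\sigma2\|z\|^2=\frac{\|\mathrm{res}\|^2-\|\nabla J\|^2}{2\sigma}.$$
Finally $O(\Lambda\|\mathrm{res}\|)\le\|\mathrm{res}\|^2/(4\sigma)+O(\sigma\Lambda^2)$, and $\sigma\Lambda^2\le\mu\Lambda$. This proves (5). ∎

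Call $z$ *settled* if $\|\nabla J(z)\|^2\le\sigma\mu$. For such a point, (4) and (5) give, with an absolute constant $c_1$,
$$F(\hat\gamma(z))-F^\star+\frac\sigma4\|z\|^2+Q(w,q)+\frac{\|\mathrm{res}\|^2}{4\sigma}\le\frac{\bar E}4+c_1\mu\Lambda.\tag{8}$$
The first anchor has $\bar E=O(\Lambda)$, and we take $c_1$ large enough that it satisfies $\bar E\le4c_1\Lambda$.

**Lemma 2.3.** *Suppose that all previous stages ended at settled points. Then:*

1. *The current stage has $\bar E\le4c_1\mu\Lambda$.*
2. *Each of its settled points satisfies $F(\hat\gamma(z))-F^\star\le2c_1\mu\Lambda$, $\ \sigma\|z\|^2=O(\mu\Lambda)$ and $\|\gamma(z)\|_1=O(1)$.*
3. *Its starting point satisfies $J(x_0)-\min J=O(\mu\Lambda)$.*

**Proof.** The first two claims follow from (8) by induction. For the bound on $\|\gamma\|_1$, note that $\|\mathrm{res}\|^2=O(\sigma\mu\Lambda)=O(1)$.

By (4), the third claim reduces to $J(x_0)\le-F^\star+O(\mu\Lambda)$. At the first stage,
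$$J(0)\le-h(BM\bar\gamma)+O(1)\le-F^\star+O(\Lambda).$$
Now let a stage end at a settled point $z$. By (5), $J(z)\le-F^\star+O(\mu\Lambda)$. We check that passing to the next stage, marked by a superscript $+$, increases each part of $J$ by at most $O(\mu\Lambda)$.

*The entries.* Since $\exp(-t_e)\le n^2\|\gamma\|_1$, the shift $b$ of step 4 is $O(\mu\Lambda)$. It ensures that $t_e^+=(\tau t_e+b)/(\tau-\mu/2)\ge t_e$. As $\psi^+$ is decreasing, (6) gives
$$\psi^+(t_e^+)\le\psi^+(t_e)\le\psi(t_e)+\tfrac\mu2\chi(t_e)\le\psi(t_e)+O(\mu\Lambda).$$

*The function $H$.* Write $x=(w(z),q(z))$, and let $\bar x,\bar x^+$ be the centers of $Q,Q^+$. The concave function $L(w,q)=\langle p-B^*u,w\rangle+\langle u,q\rangle-h(q)$ has supergradient $\kappa(x-\bar x)$ at $x$. Since $\kappa^+\ge\kappa/2$,
$$\max(L-Q^+)\le L(x)+\kappa\langle x-\bar x,\bar x^+-\bar x\rangle.$$
So $H$ increases by at most $b+2Q(x)+\frac\kappa2\|\bar x^+-\bar x\|^2$. This is $O(\mu\Lambda)$ by (8), and by (3) applied to both anchors.

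*The penalty.* Since $\sigma^+\le2\sigma$, the new penalty is $O(\sigma\|z\|^2+\sigma b^2)=O(\mu\Lambda)$. ∎

### 2.2 Proof of convergence of the inner solver

Consider $\Psi(z)=\Phi(z)+\frac r2\|z-y\|^2$, with minimizer $z^\star$ and minimum $\Psi^\star$. Put $\Delta=\mu\Lambda^2$, so that $r\Delta\le1/(36n)$. In this subsection the starting point $z^0$ and the center $y$ satisfy
$$\Psi(z^0)-\Psi^\star\le\Delta,\qquad r\|z^\star-y\|^2\le\Delta.\tag{9}$$
A *pass* consists of $K$ steps of size $\eta$, where
$$\eta=\tau/324,\qquad K=\lceil50/(r\eta)\rceil=O(n\Lambda^2).$$

**Stale values.** Write $t_e^k=t_e(z^k)$. Each entry is *refreshed* at time $0$ and at some later times. Let $\tilde t_e^k$ be the value of $t_e$ at the last refresh up to time $k$. Define
$$X_e^0=0,\qquad X_e^{k+1}=X_e^k+\chi'(\tilde t_e^k)\,(t_e^{k+1}-t_e^k).$$
With $c_K=1/(4+4\log_2K)$, entry $e$ is refreshed at time $k\ge1$ exactly when
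$$|X_e^k-X_e^{k-2^l}|>c_K\quad\text{for some }l\ge0\text{ such that }2^l\text{ divides }k.$$

The time since the last refresh splits into at most $2+2\log_2K$ dyadic intervals, over each of which $X_e$ changes by at most $c_K$. Hence
$$|t_e^k-\tilde t_e^k|\le\tfrac12\big(1+(\tilde t_e^k)_+\big).\tag{10}$$
In particular, the negative parts of $t_e^k$ and $\tilde t_e^k$ differ by at most $1/2$. The weights $\nu_e=\exp((\tilde t_e^k)_-)$ therefore satisfy
$$\rho(t_e^k)/4\le\nu_e\le2(1+\rho(t_e^k)).\tag{11}$$
Put $\bar\nu=n^{-2}\sum_e\nu_e$ and $P_e=\nu_e/(n^2\bar\nu)$.

> **Algorithm 2: One pass**
>
> Compute $v^0=\nabla\Psi(z^0)$. For $k=0,\dots,K-1$:
>
> 1. Let $W$ multiply block $i$ by $W_i=\max(1,|v_i^k|)$ and act as the identity on $U$. Set $z^{k+1}=z^k-\eta W^{-1}v^k$.
> 2. Draw $N_k=\lceil2Kn\bar\nu/(k+1)\rceil$ independent entries from $P$, with $\bar\nu$ and $P$ taken at time $k$.
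> 3. Set
> $$v^{k+1}=v^k+\nabla H(z^{k+1})-\nabla H(z^k)+r(z^{k+1}-z^k)-\frac1{N_k}\sum_{e\text{ drawn}}\frac{\gamma_e(z^{k+1})-\gamma_e(z^k)}{P_e}A_e.$$

The *length* of the pass is
$$\ell=\sum_{k<K}\Big(\frac1{n^2}\sum_e\big(\chi(t_e^{k+1})-\chi(t_e^k)\big)^2\Big)^{1/2}.$$
The central estimate is that $\ell$ is polylogarithmic, although it is a sum of more than $n$ terms.

**Lemma 2.4.** *Under (9), with probability at least $9/10$,*
$$\Psi(z^K)-\Psi^\star\le\tfrac12(\Psi(z^0)-\Psi^\star),\qquad\ell=\tilde O(1),\qquad\sum_kN_k=\tilde O(n^2).$$

**Proof.** Let $\mathrm{hub}(x)=x^2/2$ for $0\le x\le1$ and $\mathrm{hub}(x)=x-1/2$ for $x\ge1$. Put
$$G(v)=\sum_i\omega_i\,\mathrm{hub}(|v_i|)+\tfrac12\|v_U\|^2,\qquad G_k=G(v^k),\qquad\beta^k=v^k-\nabla\Psi(z^k).$$
We use the potential
$$V_k=\Psi(z^k)-\Psi^\star+\frac{k\eta}2G_k+(2K-k)\,\eta\|\beta^k\|^2.$$
Fix $k<K$, condition on the past, and assume $V_k\le10\Delta$. Write $\|x\|_W^2=\langle x,W^{-1}x\rangle\le\|x\|^2$ and
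$$\gamma=\gamma(z^k),\qquad\dot\gamma=\gamma(z^{k+1})-\gamma,\qquad\dot g=\nabla\Psi(z^{k+1})-\nabla\Psi(z^k).$$
Let $D_k=\langle\dot g,z^{k+1}-z^k\rangle$. Then $D_k=D'+D''$, where $D'=\tau\sum_e|\dot\gamma_e|\,|t_e^{k+1}-t_e^k|$ comes from the entries and $D''\ge0$ from the rest of $\Psi$.

*Step 1: the weights $W_i$ dominate the marginals.* From $V_k\le10\Delta$ and (9),
$$\|\beta^k\|^2\le\frac{10\Delta}{K\eta}\le\frac1n,\qquad r\|z^k-y\|\le(\sqrt{20}+1)\sqrt{r\Delta}\le\frac1{\sqrt n}.$$
So every block of $\beta^k$ and of $r(z^k-y)$ has norm at most $1$. The $a_i$-component of $\nabla\Phi$ is $\pi_i/\omega_i-(M_0\gamma)_i$. It follows that
$$(M_0\gamma)_i\le3+|v_i^k|\le4W_i.\tag{12}$$

*Step 2: cocoercivity.* Each block moves by at most $\eta$, so $|t_e^{k+1}-t_e^k|\le1/100$. Since $|\rho'|\le\rho$, this gives $|\dot\gamma_e|\le2\gamma_e|t_e^{k+1}-t_e^k|$, and therefore
$$\sum_e\dot\gamma_e^2/\gamma_e\le2D'/\tau.\tag{13}$$
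By Cauchy–Schwarz, (12) and (13),
$$\Big\|\sum_e\dot\gamma_eA_e\Big\|_W^2\le\sum_i\frac{2(M_0\gamma)_i}{W_i}\sum_{e\ni i}\frac{\dot\gamma_e^2}{\gamma_e}\le\frac{32D'}\tau.$$
The rest of $\Psi$ is convex with a $49/\tau$-Lipschitz gradient, so its gradient increment has squared norm at most $49D''/\tau$. The triangle and Cauchy–Schwarz inequalities then give
$$\|\dot g\|_W^2\le\frac{81D_k}\tau=\frac{D_k}{4\eta}.$$
Since $D_k\le\eta\|\dot g\|_W\|v^k\|_W$, we also obtain $D_k\le\frac\eta4\|v^k\|_W^2$.

*Step 3: the noise.* We have $v^{k+1}=v^k+\dot g+\zeta$ and $\beta^{k+1}=\beta^k+\zeta$, with $\mathbb E\zeta=0$. By (11), $P_e\ge\gamma_e/(4\bar\nu)$. Together with (13) this yields
$$\mathbb E\|\zeta\|^2\le\frac{4n}{N_k}\sum_e\frac{\dot\gamma_e^2}{P_e}\le\frac{32n\bar\nu D_k}{N_k\tau}.$$
By the choice of $N_k$, we get $2K\eta\,\mathbb E\|\zeta\|^2\le(k+1)D_k/10$.

*Step 4: decrease of the potential.* By convexity, Step 2 and $G_k\le\|v^k\|_W^2$,
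$$\Psi(z^{k+1})-\Psi(z^k)\le-\eta\langle v^k-\beta^k,W^{-1}v^k\rangle+D_k\le-\frac\eta2G_k+\eta\|\beta^k\|^2.\tag{14}$$
The formula $\mathrm{hub}(x)=\min_{c\ge1}\{x^2/(2c)+(c-1)/2\}$ implies, for all $x$,
$$G(v^k+x)\le G_k+\langle W^{-1}v^k,x\rangle+\tfrac12\|x\|_W^2.$$
Since $\langle W^{-1}v^k,\dot g\rangle=-D_k/\eta$, it follows that
$$\mathbb EG_{k+1}\le G_k-\frac{7D_k}{8\eta}+\frac12\mathbb E\|\zeta\|^2.$$
In the increment of $V$, the terms in $G_k$ and $\|\beta^k\|^2$ cancel. What remains is
$$\mathbb EV_{k+1}-V_k\le-\frac7{16}(k+1)D_k+2K\eta\,\mathbb E\|\zeta\|^2\le-\frac{k+1}4D_k.$$

Thus $Y_k=V_k+\frac14\sum_{j<k}(j+1)D_j$, stopped when it first exceeds $10V_0$, is a nonnegative supermartingale. Here $V_0=\Psi(z^0)-\Psi^\star\le\Delta$. By the maximal inequality, $Y_k\le10V_0$ for all $k\le K$ with probability at least $9/10$. We work on this event.

*Step 5: the three conclusions.* First, $G_K\le20\Delta/(K\eta)<1/(2n)$. All blocks of $v^K$ therefore have norm at most $1$, and $G_K=\frac12\|v^K\|^2$. Hence
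$$\|\nabla\Psi(z^K)\|^2\le5\Big(\frac{\|v^K\|^2}4+\|\beta^K\|^2\Big)\le\frac{50V_0}{K\eta}\le rV_0.$$
Strong convexity gives $\Psi(z^K)-\Psi^\star\le V_0/2$.

Second, for $t<t'$, Cauchy–Schwarz and Proposition 2.1 give
$$(t'-t)(\psi'(t')-\psi'(t))\ge\Big(\int_t^{t'}\sqrt{\psi''}\Big)^2\ge\mu(\chi(t')-\chi(t))^2.$$
So the $k$th term of $\ell$ is at most $\sqrt{D_k/\mu}$. Since $\sum_k(k+1)D_k\le40\Delta$,
$$\ell\le\Big(\frac{40\Delta}\mu\sum_{k<K}\frac1{k+1}\Big)^{1/2}=\tilde O(1).$$

Third, $G_k\le20\Delta/\eta=O(\Lambda^2)$. This follows from the bound on $V_k$ when $k\ge1$, and from (14) when $k=0$. Since $W_i\le1+\mathrm{hub}(|v_i^k|)$, inequalities (11) and (12) give $\bar\nu=O(1+G_k)$. Therefore $\sum_kN_k=O(K+Kn\Lambda^2\log K)=\tilde O(n^2)$. ∎

It remains to find the entries to refresh without inspecting them all. We use the fact that a square of $m^2$ entries depends on only $2m$ blocks of $z$.

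**Lemma 2.5.** *There is a randomized procedure for the refreshes and the sampling which, with probability at least $9/10$, reproduces the pass exactly and uses $\tilde O(n^2d(1+\ell))$ operations, plus $O(\log n)$ per sample.*

**Proof.** In this proof $|\cdot|$ is the unweighted Euclidean norm. By (10) and $|t_e^{k+1}-t_e^k|\le1$, every $t$ between $t_e^k$ and $t_e^{k+1}$ satisfies $\chi'(\tilde t_e^k)\le3\chi'(t)$. Therefore
$$\sum_k|X^{k+1}-X^k|\le3n\ell.\tag{15}$$

*Sketches.* Place the entries in a square array whose side $n'<2n$ is a power of two. Divide it recursively into four squares, down to single entries. Draw independent uniform vectors $g_e\in\{\pm L^{-1/2}\}^L$. For a square $S$, put $\mathrm{sk}_S(x)=\sum_{e\in S}x_eg_e$. For a fixed $x$, the inequalities
$$\tfrac12|x_S|\le|\mathrm{sk}_S(x)|\le2|x_S|\tag{16}$$
fail with probability at most $2\exp(-L/24)$ [5].

The pass defined by the exact refresh rule does not depend on the $g_e$. With $L=O(\Lambda)$, a union bound shows that, with probability at least $9/10$, (16) holds for all squares and all of its dyadic increments $x=X^k-X^{k-2^l}$. On this event, the search below finds exactly the prescribed refreshes, so by induction on $k$ the implementation coincides with that pass.

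*Evaluation.* Between two refreshes of $e=(i,j)$, the number $X_e^k$ is a fixed affine function of $z_i^k$ and $z_j^k$. For a square of side $m$ we can therefore write
$$\mathrm{sk}_S(X^k)=b_S+\sum_i\Gamma_{S,i}\,z_i^k,\qquad\Gamma_{S,i}\in\mathbb R^{L\times(1+d)},$$
where $i$ runs over its at most $2m$ rows and columns.

All these coefficients are initialized in $\tilde O(n^2d)$ operations. A refresh changes $b_S$ and two matrices in each of $O(\log n)$ squares, at cost $\tilde O(d)$. We store all past iterates and time-stamped versions of each coefficient. With binary search among the versions, a sketch at any present or past time is evaluated in $\tilde O(md)$ operations.

*Search.* For a dyadic increment $x$, start at the whole array. A visited square is *opened* if $|\mathrm{sk}_S(x)|>c_K/2$. Opening a square means visiting its four children. For a single entry it means testing whether $|x_e|=|\mathrm{sk}_S(x)|$ exceeds $c_K$. By (16), every entry with $|x_e|>c_K$ is found.

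An opened square has $|x_S|>c_K/4$. By Cauchy–Schwarz, the number of opened squares of side $m$ is at most
$$\frac4{c_K}\sum_{S\text{ of side }m}|x_S|\le\frac4{c_K}\cdot\frac{n'}m\,|x|.$$
Each costs $\tilde O(md)$, so the side $m$ cancels. The search and its refreshes thus cost $\tilde O(nd(1+|x|))$.

There are at most $2K$ dyadic increments. By (15), their norms sum to at most $3n\ell(1+\log_2K)$. This proves the time bound. Samples are drawn from a binary tree of partial sums of the $\nu_e$, updated at each refresh. ∎

**Proposition 2.6.** *Under (9), for $\varepsilon'<\Delta$ and $\delta'\le1/2$, an $\varepsilon'$-minimizer of $\Psi$ can be found with probability at least $1-\delta'$ in $\tilde O(nT)\log(\Delta/(\varepsilon'\delta'))$ operations.*

**Proof.** Apart from the work counted in Lemma 2.5, a pass costs $O(n^2d+KT+d\sum_kN_k)$. By Lemmas 2.4 and 2.5, with probability at least $4/5$ it halves the error within $\tilde O(nT)$ operations.

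Abort any pass that exceeds this budget, and keep the output of a pass only if it lowers $\Psi$. Evaluating $\Psi$ costs $O(n^2d+T)$. Condition (9) is then preserved, so each pass succeeds with conditional probability at least $4/5$. By a Chernoff bound, $O(\log(\Delta/(\varepsilon'\delta')))$ passes suffice. ∎

### 2.3 Rate of convergence

We now analyze step 2 of Algorithm 1, assuming that all previous stages ended at settled points. Let $z^\circ$ minimize $J$, with value $J^\circ$. Put
$$\mathcal E_l=J(x_l)-J^\circ+\tfrac\sigma2\|\check x_l-z^\circ\|^2,\qquad\Psi_l(z)=J(z)+\tfrac{r-\sigma}2\|z-y_l\|^2.$$
Up to a constant, $\Psi_l$ is the function minimized at iteration $l$. Let $z^\star$ be its minimizer. The point $\bar z=(1-\theta)x_l+\theta z^\circ$ satisfies
$$\bar z-x_{l+1}=\theta(z^\circ-\check x_{l+1}),\qquad\bar z-y_l=\theta\,\frac{\theta(z^\circ-x_l)+(z^\circ-\check x_l)}{1+\theta}.$$
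The second identity and $(r-\sigma)\theta^2/(1+\theta)=\sigma(1-\theta)$ give
$$\tfrac{r-\sigma}2\|\bar z-y_l\|^2\le\tfrac\sigma2(1-\theta)\big(\theta\|z^\circ-x_l\|^2+\|z^\circ-\check x_l\|^2\big).$$
The first term on the right is absorbed by the $\sigma$-strong convexity of $J$ between $x_l$ and $z^\circ$. Hence
$$\Psi_l(z^\star)-J^\circ+\tfrac r2\|\bar z-z^\star\|^2\le\Psi_l(\bar z)-J^\circ\le(1-\theta)\mathcal E_l.\tag{17}$$

By the first identity, $\mathcal E_{l+1}=J(x_{l+1})-J^\circ+\frac r2\|\bar z-x_{l+1}\|^2$. If $x_{l+1}$ is an $\varepsilon'$-minimizer, then $J(x_{l+1})\le\Psi_l(z^\star)+\varepsilon'$ and $\frac r2\|x_{l+1}-z^\star\|^2\le\varepsilon'$. Young's inequality, (17) and $\Psi_l\ge J^\circ$ yield
$$\mathcal E_{l+1}\le(1+\tfrac\theta2)(1-\theta)\mathcal E_l+(2+\tfrac2\theta)\varepsilon'\le(1-\tfrac\theta2)\mathcal E_l+4\varepsilon'/\theta.$$
Lemma 2.3 gives $\mathcal E_0\le2(J(x_0)-J^\circ)=O(\mu\Lambda)$. As long as the inner solves succeed, we therefore have
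$$\mathcal E_l\le\exp(-\theta l/2)\,O(\mu\Lambda)+\tfrac12\exp(-c_2\Lambda).\tag{18}$$
We can now state the main result.

**Theorem 2.7.** *Under (A), Algorithm 1 returns a plan $\gamma\in\mathcal P$ that satisfies $F(\gamma)\le F^\star+\varepsilon$ with probability at least $1-\delta$. Its number of operations is*
$$\tilde O\Big(nT+\frac{\sqrt n\,T}{\sqrt{\varepsilon(\varepsilon+\lambda)}}\Big).$$
*In particular, if $T=\tilde O(nd)$ and $\varepsilon(\varepsilon+\lambda)\ge1/n$, it runs in time $\tilde O(n^2d)$.*

**Proof.** *The inner solver applies.* Suppose that all earlier inner solves succeeded. Since $x_l-y_l=\theta(x_l-\check x_l)/(1+\theta)$,
$$\Psi_l(x_l)-\min\Psi_l\le J(x_l)-J^\circ+\tfrac\sigma2\|x_l-\check x_l\|^2\le3\mathcal E_l.$$
By convexity of the squared norm, strong convexity of $J$, and (17),
$$r\|z^\star-(1-\theta^2)y_l\|^2\le\sigma\|z^\star\|^2+(r-\sigma)\|z^\star-y_l\|^2\le2\sigma\|z^\circ\|^2+4\mathcal E_l.$$
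The point $z^\circ$ is settled. By Lemma 2.3 and (18), both right-hand sides are $O(\mu\Lambda)$ when $c_2$ is large. They are at most $\mu\Lambda^2$ when $\Lambda_0$ is large, which is (9).

*Each stage ends at a settled point.* By (18), the last iterate $x$ satisfies $\|x-z^\circ\|^2\le2\exp(-c_2\Lambda)/\sigma$. Within distance $\mu/(6\sqrt n)$ of $z^\circ$, every $t_e$ changes by at most $1/3$. On that ball $\|\gamma(z)\|_1=O(1)$ by Lemma 2.3, so $\nabla J$ is $O(n/\mu)$-Lipschitz there. A sufficiently large absolute $c_2$ thus ensures $\|\nabla J(x)\|^2\le\sigma\mu$.

*Accuracy.* At the last stage, Lemma 2.3 bounds the error by $2c_1\mu\Lambda\le2c_1\varepsilon/\Lambda\le\varepsilon$.

*Cost.* There are $O(\Lambda)$ stages, each with $O(\Lambda/\theta)$ inner solves. Since $\mu\ge\varepsilon/(2\Lambda^2)$,
$$\theta^{-2}=\max(2,r\Lambda/\mu)=\tilde O\Big(1+\frac1{n\varepsilon(\varepsilon+\lambda)}\Big).$$
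Take $\delta'$ equal to $\delta$ divided by the total number of inner solves. By Proposition 2.6, each solve costs $\tilde O(nT)$, and all succeed with probability at least $1-\delta$. ∎

### 2.4 Related works and discussion

Iteration (2) was analyzed by Bredies et al. [2]. The report [1] gives a gap certificate and an $O(1/k)$ rate. Geometric rates for strongly convex $g$ are proved in [6, 7], and accelerated schemes are available [8, 9]. These results count calls to the subproblem, and do not reduce the work per call.

For linear transport, first-order and matrix scaling methods reach $\tilde O(n^2/\varepsilon)$ [10, 11]. Interior point methods reach $\tilde O(n^2)$ [12], and $n^{2+o(1)}$ with an entropic term [13]. The last two results rely on the network flow structure, which the term $h(BM\gamma)$ destroys.

The best earlier bounds we know for (1) come from calling [13] inside an accelerated scheme [8], or from a general linear programming solver [14]. For fixed $d$ and $T=\tilde O(n)$, and up to factors $n^{o(1)}$ and logarithms, they compare as follows.

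| Case | Operations | At $\varepsilon=n^{-1/2}$, $\lambda\le\varepsilon$ |
|---|---|---|
| Smooth $h$, from [8, 13] | $n^2/\sqrt{\varepsilon+\lambda}$ | $n^{9/4}$ |
| Lipschitz $h$, from [8, 13] | $n^2/\sqrt{\varepsilon(\varepsilon+\lambda)}$ | $n^{5/2}$ |
| Linear program with $O(n)$ equations [14] | $n^{5/2}$ | $n^{5/2}$ |
| Theorem 2.7 | $n^2+n^{3/2}/\sqrt{\varepsilon(\varepsilon+\lambda)}$ | $n^2$ |

The new bound is at least as good as all three whenever $\varepsilon\ge1/n$. For smaller $\varepsilon$, the first and third rows remain better where they apply.

The term $n^2$ is necessary, even for sparse or implicit outputs. Take uniform masses, $\lambda=0$ and $h=0$. Let the $C_e$ be independent, equal to $0$ with probability $1/n$ and to $1$ otherwise. The zeros that are alone in their row and column form a matching. An optimal plan therefore puts expected mass at least $(1-1/n)^{2n-2}>1/8$ on zeros. An algorithm that reads $cn^2$ entries puts expected mass at most $c$ on the zeros it has seen, and at most $1/n$ on the others. Hence $c\ge1/8-1/n-\varepsilon-\delta$.

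Several of our tools are borrowed. The recursive gradient estimator is SARAH [15], and the outer loop is the accelerated proximal point method [16, 17]. Temperature scaling is standard for Sinkhorn's algorithm [18]. Potentials with a time-weighted gradient norm appear in [19], and clipping for unbounded curvature is analyzed in [20]. Dyadic lazy updates and sketches for locating large changes come from robust interior point methods, in particular [12] and the tree of sketches in [21]. Importance sampling of the Gibbs kernel with fixed probabilities is studied in [22].

The closest work is [12], which follows a central path and detects changes with expander decompositions. The ingredients we believe to be new are the length bound of Lemma 2.4, which holds for a first-order trajectory, and the search by squares in Lemma 2.5, whose cost is linear in that length. Together they remove the need for linear system solvers and for flow structure.

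We do not claim that the second term in Theorem 2.7 is optimal. Regularizers that do not factor through $M\gamma$, such as the group lasso on entries, are not covered. The constants and logarithmic factors have not been optimized, and no numerical experiments are reported.

## 3 Application to machine learning problems

### 3.1 Laplacian-regularized optimal transport

Take $n$ points on each side with uniform masses, and write $w=M\gamma$. The transport problem of [1] is to minimize
$$\langle C,\gamma\rangle+\lambda\,\mathrm{Ent}(\gamma)+\Omega(\gamma),\qquad\Omega(\gamma)=\frac1n\sum_{\{i,j\}}c_{ij}|w_i-w_j|^2.\tag{19}$$
The sum runs over pairs of points on the same side. The coefficients $c_{ij}\ge0$ collect the graph weights and the regularization parameters. Let $R$ bound $\max_e|C_e|$, $\lambda$ and all weighted degrees $\sum_jc_{ij}$. The graphs may be dense, a difficulty pointed out in [1].

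**Corollary 3.1.** *For $0<\varepsilon\le R$, an $\varepsilon$-optimal plan for (19) can be computed with probability at least $1-\delta$ in*
$$\tilde O\Big(n^2d+\frac{n^{3/2}dR}{\sqrt{\varepsilon(\varepsilon+\lambda)}}\Big)$$
*operations, where the logarithms are those of $nR/(\varepsilon\delta)$.*

**Proof.** First suppose that the graphs have $\tilde O(n)$ edges. Let $\varphi(x)=x^2$ for $0\le x\le2$ and $\varphi(x)=4x-4$ for $x\ge2$. Orient the edges and set
$$(Bw)_{ij}=w_i-w_j,\qquad\|q\|^2=\frac1{2nR}\sum c_{ij}|q_{ij}|^2,\qquad h(q)=\frac1n\sum c_{ij}\,\varphi(|q_{ij}|).$$
Then $\|B\|\le1$, and $h(BM\gamma)=\Omega(\gamma)$ on $\mathcal P$. The two Lipschitz constants in (A) are at most $4\sqrt2R$ and $4R$. The proximal map is explicit on each edge. After dividing the objective by a constant multiple of $R$, Theorem 2.7 applies with $T=\tilde O(nd)$.

For general graphs we use spectral sparsification [23]. In $\tilde O(n^2)$ operations and with probability at least $1-\delta/2$, it produces graphs with $\tilde O(n)$ edges whose Laplacians lie between one half of the original ones and the original ones, in the semidefinite order. Their degrees are thus at most $R$, and their quadratic form satisfies $\Omega/2\le\tilde\Omega\le\Omega$.

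Apply (2) with $\alpha^k=1/2$ to the splitting
$$f=\Omega-\tilde\Omega,\qquad g=\langle C,\cdot\rangle+\lambda\,\mathrm{Ent}+\tilde\Omega.$$
The matrix $\nabla f(\gamma^k)$ costs $O(n^2d)$ operations and has entries of size $O(R)$. The subproblem is therefore an instance of the sparse case, and we solve it to accuracy $\varepsilon/2$. With $x=s^k-\gamma^k$,
$$f(\gamma^{k+1})=f(\gamma^k)+\tfrac12\langle\nabla f(\gamma^k),x\rangle+\tfrac14f(x),$$
$$g(\gamma^{k+1})\le\tfrac12g(\gamma^k)+\tfrac12g(s^k)-\tfrac14\tilde\Omega(x).$$
Since $f$ is convex, comparing $s^k$ with $\gamma^\star$, as in the certificate of [1], gives
$$\langle\nabla f(\gamma^k),x\rangle+g(s^k)-g(\gamma^k)\le F^\star-F(\gamma^k)+\varepsilon/2.$$
Because $f\le\tilde\Omega$, these relations combine to
$$F(\gamma^{k+1})-F^\star\le\tfrac12(F(\gamma^k)-F^\star)+\varepsilon/4.$$
The initial error is $O(R\log n)$, so $O(\log(nR/\varepsilon))$ iterations suffice. The remaining failure probability $\delta/2$ is divided among them. ∎

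On sparse graphs, replacing $\varphi(x)$ by $x$ in the first part of the proof gives the same bound for a graph total variation penalty, of the kind used for color transfer in [24].

### 3.2 Weak and martingale transport

Let the masses be arbitrary and positive. The barycentric image of source point $i$ is $m_i(\gamma)=\omega_i(M\gamma)_i/\pi_i$. Consider the regularizer
$$\sum_{i\in I_s}\pi_i\,h_i(m_i(\gamma)),$$
where each $h_i$ is convex and $O(1)$-Lipschitz, with values and proximal maps computable in $O(d)$ operations. With $B$ the identity, Assumption (A) holds after division by a constant, and $T=O(nd)$.

The choice $h_i(x)=\varphi(|x-\xi_i|)$ gives the quadratic barycentric weak transport cost [25]. The choice $h_i(x)=|x-\xi_i|$ penalizes the martingale defect used to relax martingale transport in [26]. In both cases, even without an entropic term, Theorem 2.7 returns an $\varepsilon$-optimal plan with exact marginals in $\tilde O(n^2d+n^{3/2}d/\varepsilon)$ operations.
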